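# A Short Proof of the Width Theorem for Decision Diagrams with Discrepancy Precedence Constraints

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ jobs must be sequenced so that job $p$ precedes job $q$ whenever $q\ge p+k$, where $1\le k\le n$. A theorem of Cire and van Hoeve states that the reduced multivalued decision diagram (MDD) of the feasible orderings has width $2^{k-1}$. We give a short, self-contained proof by a single injection from each layer into the subsets of a $(k-1)$-element set. The proof also supplies a hypothesis missing from the original statement: the width is always at most $2^{k-1}$, and equality holds if and only if $n\ge 2k-2$. In addition, we determine the size of every layer for all $1\le k\le n$.

*Key words:* sequencing, precedence constraints, decision diagrams, dynamic programming

## 1. Introduction

A decision diagram stores the feasible orderings of a sequencing problem as the paths of a layered graph. Several scheduling objectives can be optimized in time polynomial in the size of this graph, so it is useful to know which constraints keep it small.

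Cire and van Hoeve (2013) studied this question for the *discrepancy* constraints of Balas (1999), under which job $p$ precedes job $q$ whenever $q\ge p+k$. Their main structural result (their Theorem 3), which we call the *width theorem*, states that the reduced MDD has width $2^{k-1}$. Their proof first bounds the largest job that can have been scheduled at a given layer. It then partitions the layer according to that job, counts each class by a binomial coefficient, and sums the counts. The layers near the two ends are left to an analogous argument, and the identification of nodes with sets of jobs is used without proof.

Here we replace that count by one observation. A set of scheduled jobs is described by its first missing job and by which of the next $k-1$ jobs it contains. Within a layer the size of the set is fixed, so the second piece of information determines the first. This bounds all layers at once, with no preliminary bound on job indices, no partition, and no summation.

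The same observation shows that the width equals $2^{k-1}$ precisely when $n\ge 2k-2$. The original statement omits this condition, but cannot hold without it: for $n=k=3$ there are no constraints and the width is $3$. We therefore prove the equality in every case in which it is true, and the upper bound in all cases.

After a discussion of earlier work in Section 2, we fix notation in Section 3. The complete proof consists of Lemma 1 in Section 4 and Theorem 1 in Section 5. Section 6 is independent of this proof and gives short arguments for the other two theorems of Cire and van Hoeve (2013). Section 7 concludes.

## 2. Related Work

Dynamic programming over sets of jobs that are closed under predecessors goes back at least to Held et al. (1963); see also Schrage and Baker (1978). Lemma 1 combines this classical state space with the usual description of a minimal automaton (Nerode 1958), and we claim no novelty for it. Further work on decision diagrams under precedence constraints appears in Bergman et al. (2016) and Matsumoto et al. (2018).

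For discrepancy constraints, Balas (1999) and Balas and Simonetti (2001) use a layered network with at most $(k+1)2^{k-2}$ states per layer. A state records the current job and two sets, namely the jobs moved earlier and the jobs moved later across the current position. Pacheco et al. (2021) use the same description.

Describing a set by its first missing element and a short bit vector is also a known device. It is folklore in dynamic programming over subsets, and it is used for window-based word reordering in machine translation (Kanthak et al. 2005, Lopez 2009). We borrow this encoding. Our contribution is to derive the width theorem and its exact range of validity from it, by eliminating the first missing element. We are not aware of an earlier proof of the theorem along these lines. The closest is the original proof, whose binomial sum reappears if the subsets in our argument are grouped by cardinality.

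## 3. Problem Definition

Write $[s]=\{1,\dots,s\}$, with $[0]=\emptyset$, and $a+S=\{a+s: s\in S\}$. The set of jobs is $\mathcal J=[n]$. An *ordering* lists every job exactly once, and a sequencing problem specifies which orderings are *feasible*.

Until the end of Section 5, we fix $k\in[n]$ and write $p\ll q$ if $q\ge p+k$. An ordering is then feasible if $p$ appears before $q$ whenever $p\ll q$.

A *prefix* is an initial segment, possibly empty, of a feasible ordering. Its *completions* are the sequences that extend it to a feasible ordering. A set $I\subseteq\mathcal J$ is *closed* if $q\in I$ and $p\ll q$ imply $p\in I$.

## 4. MDD Representation

An *MDD* is a directed graph with node layers $L_1=\{\mathbf r\},L_2,\dots,L_{n+1}=\{\mathbf t\}$. Each arc joins one layer to the next and is labeled by a job. As usual, the arcs leaving a node have distinct labels, and every node lies on an $\mathbf r$–$\mathbf t$ path. A path *spells* the sequence of its labels. The *width* of the MDD is $\max_i|L_i|$.

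An MDD is *exact* if its $\mathbf r$–$\mathbf t$ paths spell precisely the feasible orderings. It is *reduced* if no two nodes of a layer have the same set of sequences spelled by their paths to $\mathbf t$. Let $\mathcal M$ be an exact reduced MDD. One is obtained from the tree of all prefixes by merging prefixes that have the same completions.

**LEMMA 1.** *For $m=0,\dots,n$, the nodes in layer $L_{m+1}$ of $\mathcal M$ are in bijection with the closed sets of size $m$.*

*Proof.* The job set of a prefix is closed. Conversely, every closed set $I$ is the job set of a prefix, because listing $I$ in increasing order and then $\mathcal J\setminus I$ in increasing order gives a feasible ordering.

The completions of a prefix with job set $I$ are the orderings of $\mathcal J\setminus I$ that satisfy the constraints within $\mathcal J\setminus I$. They depend only on $I$, and any one of them determines $I$. Hence two prefixes have the same completions if and only if they have the same job set.

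Since $\mathcal M$ is exact, the paths from $\mathbf r$ spell precisely the prefixes. Each prefix has a unique such path, and the paths from its last node to $\mathbf t$ spell its completions. Since $\mathcal M$ is reduced, two prefixes of length $m$ reach the same node if and only if they have the same job set. $\square$

## 5. Encoding Size for Discrepancy Constraints

We can now prove the width theorem.

**THEOREM 1.** *Let $1\le k\le n$ and $0\le m\le n$. Then $|L_{m+1}|\le 2^{k-1}$, with equality if and only if $k-1\le m\le n-k+1$. Consequently, the width of $\mathcal M$ is at most $2^{k-1}$, and it equals $2^{k-1}$ if and only if $n\ge 2k-2$.*

*Proof.* By Lemma 1, it suffices to count the closed sets of size $m$. Let $I\subseteq[n]$ have size $m$, and let $a$ be the least positive integer not in $I$. A job $q\ge a+k$ has the missing predecessor $a$, whereas a job $q<a+k$ has all its predecessors in $[a-1]\subseteq I$. Thus $I$ is closed if and only if

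$$I=[a-1]\cup(a+S)\qquad\text{for some } S\subseteq[k-1]. \tag{1}$$

The set $S$ is determined by $I$, and counting the elements in (1) gives

$$a=m+1-|S|. \tag{2}$$

Hence $S$ determines $a$, and therefore $I$. The map $I\mapsto S$ is injective, so $|L_{m+1}|\le 2^{k-1}$.

Suppose that $k-1\le m\le n-k+1$. Given any $S\subseteq[k-1]$, define $a\ge1$ by (2) and $I$ by (1). If $S=\emptyset$, then $I=[m]$. Otherwise $a\le m$, so no element of $I$ exceeds $m+k-1\le n$. In both cases $I$ is an $m$-element subset of $[n]$ whose least missing positive integer is $a$. It is therefore closed and maps to $S$, so equality holds.

Conversely, suppose that every $S$ occurs. If $k\ge2$, the set $S=[k-1]$ forces $m\ge k-1$, and the set $S=\{k-1\}$ has $a=m$ and forces $m+k-1\le n$. If $k=1$, both inequalities are automatic. $\square$

**EXAMPLE 1.** For $n=5$, $k=3$, and $m=3$, the four nodes of $L_4$ are as follows.

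| $S$ | $a=4-\lvert S\rvert$ | $I$ |
|---|---|---|
| $\emptyset$ | $4$ | $\{1,2,3\}$ |
| $\{1\}$ | $3$ | $\{1,2,4\}$ |
| $\{2\}$ | $3$ | $\{1,2,5\}$ |
| $\{1,2\}$ | $2$ | $\{1,3,4\}$ |

For $n=4$, the third row disappears because job $5$ does not exist. $\square$

The proof of the width theorem is now complete. We add two consequences. The first gives the size of every layer, and hence also the width when $n<2k-2$. We use the convention $\binom{r}{s}=0$ unless $0\le s\le r$.

**COROLLARY 1.** *For $1\le k\le n$ and $0\le m\le n$,*

$$|L_{m+1}|=\sum_{i=0}^{n-k+1}\binom{k-1}{m-i}.$$

*Proof.* Fix $k$. For $n\ge k-1$ and any integer $m$, let $w(n,m)$ be the number of closed subsets of $[n]$ of size $m$. With $k-1$ jobs there are no constraints, so $w(k-1,m)=\binom{k-1}{m}$.

Let $n\ge k$. By (1), the closed sets that omit job $1$ are the subsets of $\{2,\dots,k\}$. Those that contain job $1$ correspond to the closed subsets of $[n-1]$, by deleting job $1$ and lowering every index by one. Therefore $w(n,m)=\binom{k-1}{m}+w(n-1,m-1)$. The formula follows by induction and Lemma 1. $\square$

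For instance, $n=7$ and $k=5$ give width $15$. So the assumption $n\ge k+2$, with which the original proof begins, does not suffice for equality.

The second consequence recovers the count of Balas (1999).

**COROLLARY 2.** *At most $k$ arcs leave any node of $\mathcal M$, and at most $(k+1)2^{k-2}$ arcs leave any layer.*

*Proof.* An arc leaving the node described by (1) is labeled by a job outside $I$ that does not have $a$ as a predecessor. That job lies in $\{a,\dots,a+k-1\}\setminus(a+S)$, so there are at most $k-|S|$ such arcs. Each $S$ occurs at most once in a layer, and the average of $k-|S|$ over the $2^{k-1}$ subsets of $[k-1]$ is $(k+1)/2$. $\square$

In particular, $\mathcal M$ has $O(nk^22^k)$ pairs of consecutive arcs. Given $\mathcal M$, a shortest path computation over these pairs minimizes the sum of setup times between consecutive jobs in $O(nk^22^k)$ arithmetic operations, which matches the bound of Balas (1999).

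## 6. Relaxed MDDs and Implied Precedence Relations

In this section the set of feasible orderings is arbitrary. An MDD is *relaxed* if every feasible ordering is spelled by one of its $\mathbf r$–$\mathbf t$ paths. Its other paths may repeat or omit jobs.

The next statement is Theorem 1 of Cire and van Hoeve (2013), with the width limit and the free choice of jobs made explicit. They prove it by induction along a node-splitting procedure, which also gives a guarantee for that procedure. The statement itself follows from a direct construction, which is a state-space relaxation in the sense of Christofides et al. (1981).

**THEOREM 2.** *Let $W\ge1$, and let $H$ be any set of at most $\lfloor\log_2W\rfloor$ jobs. There is a relaxed MDD of width at most $W$ in which every job of $H$ occurs exactly once on every $\mathbf r$–$\mathbf t$ path.*

*Proof.* For each $X\subseteq\mathcal J$ and each job $j\notin X$, draw an arc labeled $j$ from the node $(|X|,\,X\cap H)$ to the node $(|X|+1,\,(X\cup\{j\})\cap H)$, keeping one copy of identical arcs. The source and label of an arc determine its target. Every ordering is spelled by a path from $\mathbf r=(0,\emptyset)$ to $\mathbf t=(n,H)$, and every node lies on such a path. We thus have a relaxed MDD of width at most $2^{|H|}\le W$.

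Along any $\mathbf r$–$\mathbf t$ path, the second coordinate grows from $\emptyset$ to $H$. It gains a job $j\in H$ precisely on the arcs labeled $j$, so the path has exactly one such arc. $\square$

For completeness, we also prove their Theorem 2. Here the argument is theirs with its implicit step supplied, and we claim no simplification. Let $All^\downarrow_u$ be the set of jobs that occur on every $\mathbf r$–$u$ path, and let $All^\uparrow_u$ be the set of jobs that occur on every $u$–$\mathbf t$ path.

**THEOREM 3.** *Consider an exact MDD and distinct jobs $j,j'$. Then $j$ precedes $j'$ in every feasible ordering if and only if no node $u$ has both $j'\in All^\downarrow_u$ and $j\in All^\uparrow_u$.*

*Proof.* Any $\mathbf r$–$u$ path followed by any $u$–$\mathbf t$ path spells an ordering, so their label sets are complementary. Hence all $\mathbf r$–$u$ paths have the same label set, namely $All^\downarrow_u$, and all $u$–$\mathbf t$ paths have the label set $All^\uparrow_u$. If a feasible ordering places $j'$ before $j$, the node that follows the arc labeled $j'$ on its path therefore has both properties. Conversely, any $\mathbf r$–$\mathbf t$ path through such a node places $j'$ before $j$. $\square$

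## 7. Conclusion

Under discrepancy constraints, a node of the reduced MDD is determined by its layer and by the status of the $k-1$ jobs that follow its first missing job. This one fact bounds the width by $2^{k-1}$, and the same encoding shows that the bound is attained exactly when $n\ge 2k-2$. The proof uses only the definitions and does not depend on how the diagram is compiled.

## References

Balas, E. 1999. New classes of efficiently solvable generalized traveling salesman problems. *Annals of Operations Research* **86** 529–558.

Balas, E., N. Simonetti. 2001. Linear time dynamic-programming algorithms for new classes of restricted TSPs: A computational study. *INFORMS Journal on Computing* **13**(1) 56–75.

Bergman, D., A. A. Cire, W.-J. van Hoeve, J. N. Hooker. 2016. *Decision Diagrams for Optimization*. Springer.

Christofides, N., A. Mingozzi, P. Toth. 1981. State-space relaxation procedures for the computation of bounds to routing problems. *Networks* **11**(2) 145–164.

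Cire, A. A., W.-J. van Hoeve. 2013. Multivalued decision diagrams for sequencing problems. *Operations Research* **61**(6) 1411–1428. Statements and numbering refer to the manuscript revised in May 2013.

Held, M., R. M. Karp, R. Shareshian. 1963. Assembly-line balancing—dynamic programming with precedence constraints. *Operations Research* **11**(3) 442–459.

Kanthak, S., D. Vilar, E. Matusov, R. Zens, H. Ney. 2005. Novel reordering approaches in phrase-based statistical machine translation. *Proceedings of the ACL Workshop on Building and Using Parallel Texts*. 167–174.

Lopez, A. 2009. Translation as weighted deduction. *Proceedings of the 12th Conference of the European Chapter of the ACL*. 532–540.

Matsumoto, K., K. Hatano, E. Takimoto. 2018. Decision diagrams for solving a job scheduling problem under precedence constraints. *17th International Symposium on Experimental Algorithms, LIPIcs*, vol. 103. 5:1–5:12.

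Nerode, A. 1958. Linear automaton transformations. *Proceedings of the American Mathematical Society* **9**(4) 541–544.

Pacheco, T., R. Martinelli, A. Subramanian, T. A. M. Toffolo, T. Vidal. 2021. Exponential-size neighborhoods for the pickup-and-delivery traveling salesman problem. arXiv:2107.05189.

Schrage, L., K. R. Baker. 1978. Dynamic programming solution of sequencing problems with precedence constraints. *Operations Research* **26**(3) 444–449.
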